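\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,framed,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf A}\newcommand{\C}{\mathbf C}\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}\newcommand{\HH}{\mathbf H}\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}\newcommand{\M}{\mathbf M}\newcommand{\R}{\mathbf R}
\newcommand{\V}{\mathbf V}
\newcommand{\e}{\mathbf e}\newcommand{\vv}{\mathbf v}
\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\diag}{diag}

\title{Optimal Schedules for Adaptive Column Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling chooses columns of a matrix in rounds. Each batch is drawn independently, from a distribution that depends on the columns already chosen. Paul, Magdon-Ismail and Drineas asked for the best sampling schedule, and whether it depends on the singular values. We answer this up to an absolute constant for every spectrum and every number of rounds $t$. The minimax number of draws has the order of the size of a determinantal sample plus a sum of $t$-fold iterated logarithms of the scaled singular values. We obtain the leading constant whenever the second term dominates. For flat spectra we give a schedule that is optimal up to the contribution of one singular value. For rank-$k$ approximation with relative error $1+\epsilon$, we show that $\Theta(k\log^{(t)}k+k/\epsilon)$ draws are necessary and sufficient. So $\log^*k$ rounds remove the $k\log k$ barrier of independent sampling, and for constant $\epsilon$ essentially that many are needed.
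\end{abstract}

\section{Introduction}

Feature selection, sparse PCA and Nystr\"om approximation all summarize a data matrix $\A\in\mathbb R^{m\times n}$ by a few of its own columns. They rest on the following problem.

\medskip
\noindent{\bf Column Subset Selection Problem (CSSP).} Choose a small set $S$ of column indices so that, with $\C=\A_S$, the residual $\A-\C\C^+\A$ is small. The usual benchmark is $\|\A-\A_k\|_F$, the error of the best rank-$k$ approximation.
\medskip

The simplest methods give each column a score and draw columns independently \cite{FKV,DMM,CMM}. They need $\Theta(k\log k+k/\epsilon)$ draws for relative error $1+\epsilon$. Methods that choose columns jointly, such as volume sampling, need only $O(k/\epsilon)$ columns \cite{GS,BMD}. Adaptive sampling \cite{DRVW,DV} lies between the two. It draws an independent batch, recomputes the scores on the residual, and repeats. Every round requires new scores, so one wants few rounds as well as few draws.

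Paul, Magdon-Ismail and Drineas \cite{PMD} applied this scheme to relative-error methods, including leverage score sampling, with batches of equal size. Their bounds and experiments indicate that adaptivity helps most when the singular values decay quickly. They left open which schedule is optimal and how it depends on the spectrum. We determine how much $t$ rounds of independent sampling can achieve for each spectrum, and we give scores and schedules that achieve it.

\subsection{Notation}

Let $\K=\A^T\A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\lambda_1>0$. For a column set $S$ and $\C=\A_S$, the \emph{residual Gram matrix} is
\[
\R=(\A-\C\C^+\A)^T(\A-\C\C^+\A).
\]
Thus $\tr\R$ is the squared Frobenius error, and $\y^T\R\y$ is the squared error in reconstructing $\A\y$. The matrix $(\C\C^+\A)_k$ is the best rank-$k$ approximation of $\A$, in Frobenius norm, within the span of $\C$. We write $\preceq$ for the positive semidefinite order, and we apply functions to symmetric matrices through their eigenvalues. Logarithms are natural. Put
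\[
p(x)=\frac{x}{1+x},\qquad g_b(x)=\frac{x}{1+bx},\qquad
L_0(x)=x,\qquad L_t(x)=\log(1+L_{t-1}(x)).
\]
The iterated logarithm $L_t(x)$ is $O(1)$ once $t\ge\log^*x$, and it tends to $0$ as $t\to\infty$. For an accuracy parameter $s>0$, put
\[
x_i=s\lambda_i,\qquad d=\sum_i p(x_i),\qquad D_t=\sum_i L_t(x_i).
\]

\subsection{Our Contribution: Optimal Adaptive Schedules}

\begin{definition}[$t$-round sampler]
In each of $t$ rounds, the sampler chooses scores $q_1,\dots,q_n\in[0,\infty)$. They may depend arbitrarily on $\A$, on earlier rounds and on private randomness. The sampler then draws a $\mathrm{Poisson}(\sum_jq_j)$ number of indices, independently and with probabilities proportional to the $q_j$, and adds them to $S$. Its \emph{cost} is the expected total number of draws, counting repetitions.
\end{definition}

In one round, index $j$ appears with probability $1-e^{-q_j}$, independently of the other indices. Poisson batch sizes give exact formulas. Theorem~\ref{thm:rel} also treats batch sizes that are fixed in advance. Our lower bounds hold for all $t$-round samplers, and our upper bounds use the following one.

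\begin{framed}
\noindent{\bf Algorithm 1: Scheduled Adaptive Sampling}\\
{\bf Input:} $\A$; functions $f_1,\dots,f_t:[0,\infty)\to[0,\infty)$.\\
{\bf Output:} an index set $S$ and the columns $\C=\A_S$.
\begin{enumerate}[1:]\itemsep0pt
\item $S\gets\emptyset$; $\R_0\gets\A^T\A$.
\item {\bf for} $\ell=1,\dots,t$ {\bf do}
\item \quad Sample one round with scores $q_j=[f_\ell(\R_{\ell-1})]_{jj}$ and add it to $S$.
\item \quad Let $\R_\ell$ be the residual Gram matrix of $S$.
\item {\bf return} $S$ and $\A_S$.
\end{enumerate}
\end{framed}

A linear $f_\ell$ gives the norm sampling of \cite{DV}, and a multiple of $g_b$ gives ridge leverage scores. Our benchmark is determinantal sampling, $\Prob(S)\propto s^{|S|}\det\K_{S,S}$. It has $\E|S|=d$ and $\E\R=g_s(\K)$ \cite{DKM,FSS}. Our first theorem matches this error, in every direction, with any number of rounds.

\begin{theorem}\label{thm:upper}
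Fix $t\ge1$ and $s>0$. Define
\[
\phi_0(x)=2^{1-t}x,\qquad \phi_1=\log(1+\phi_0),\qquad
\phi_{r+1}=\log(1+\phi_r)+p(\phi_r)\quad(r\ge1).
\]
For every $\A$, Algorithm~1 with $f_\ell(\lambda)=\log(1+\phi_{t-\ell}(s\lambda))$ satisfies
\[
\E\R_t\preceq\K(\I+s\K)^{-1},\qquad \mathrm{cost}\le D_t+2d .
\]
\end{theorem}

The matching lower bound is expressed through a one-column problem. Suppose that one given column must be collected with probability $p(x)$, and that it receives score $a_\ell$ in round $\ell$ if it is still missing. The least cost is
\begin{equation}\label{eq:kappa}
\kappa_t(x)=\min\Big\{\sum_{\ell=1}^t u_{\ell-1}a_\ell\ :\ a_\ell\ge0,\ \sum_{\ell=1}^t a_\ell=\log(1+x)\Big\},
\qquad u_\ell=e^{-(a_1+\dots+a_\ell)} .
\end{equation}
Lemma~\ref{lem:scalar} shows that
\begin{equation}\label{eq:sandwich}
\max\{L_t(x),p(x)\}\le\kappa_t(x)\le L_t(x)+p(x),
\end{equation}
and that the minimum is attained when $a_\ell=\log(1+a_{\ell+1})$ for all $\ell<t$. We call this minimizer the \emph{one-column schedule for $x$}.

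\begin{theorem}\label{thm:lower}
Fix any spectrum $\lambda_1,\dots,\lambda_n$, any $t\ge1$ and any $s>0$. Put $\mu=g_s(\lambda_1)$.
\begin{enumerate}[(a)]\itemsep0pt
\item There is a matrix $\A$ with this spectrum on which every $t$-round sampler with $\|\E\R\|_2\le\mu$ has cost at least $\sum_{i\ge2}\kappa_t(x_i)$.
\item On $\A=\diag(\sqrt{\lambda_i})$, every $t$-round sampler satisfies
\[
\mathrm{cost}+s\,\E\|\A-\C\C^+\A\|_F^2\ \ge\ \sum_{i\ge1}\kappa_t(x_i).
\]
If $\|\E\R\|_2\le\mu$, then its cost is also at least $\kappa_t(x_1)$.
\end{enumerate}
\end{theorem}

The condition $\|\E\R\|_2\le\mu$ says that for each unit vector $\y$, the vector $\A\y$ is reconstructed with mean squared error at most $\mu$. Every $\mu\in(0,\lambda_1)$ is covered, by taking $s=1/\mu-1/\lambda_1$. Let $N_t$ be the least cost of meeting this condition in $t$ rounds, in the worst case over matrices with the given spectrum. The two theorems and \eqref{eq:sandwich} give the following.

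\begin{corollary}\label{cor:main}
For every spectrum, every accuracy and every $t$,
\[
\max\{D_t,d\}-\kappa_t(x_1)\le N_t\le D_t+2d
\qquad\text{and}\qquad N_t\ge\tfrac12\max\{D_t,d\}.
\]
In particular $N_t=\Theta(d+D_t)$, with absolute constants.
\end{corollary}

A second family of scores removes the remaining constants in several cases.

\begin{theorem}\label{thm:ridge}
Let $s=b_0\ge b_1\ge\dots\ge b_t\ge0$, and run Algorithm~1 with
$f_\ell(\lambda)=\log\frac{1+b_{\ell-1}\lambda}{1+b_\ell\lambda}$.
Then $\E\,g_{b_t}(\R_t)\preceq g_s(\K)$, and the expected number of draws in round $\ell$ is at most
\begin{equation}\label{eq:batch}
\sum_i m_\ell(\lambda_i),\qquad
m_\ell(\lambda)=\frac{1+b_{\ell-1}\lambda}{1+s\lambda}\,\log\frac{1+b_{\ell-1}\lambda}{1+b_\ell\lambda}.
\end{equation}
In particular, let $1+b_\ell\lambda_1=(1+x_1)u_\ell$, where $(u_\ell)$ comes from the one-column schedule for $x_1$. Then $\E\R_t\preceq g_s(\K)$ and
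\[
\mathrm{cost}\le\sum_i\min\Big\{x_i,\ \frac{p(x_i)}{p(x_1)}\,\kappa_t(x_1)\Big\}.
\]
\end{theorem}

Finally we turn to relative error. For $1\le k<\mathrm{rank}(\A)$, let
\[
\Delta=\frac{\|\A-(\C\C^+\A)_k\|_F^2}{\|\A-\A_k\|_F^2}-1\ \ge0 .
\]
A sampler is \emph{$(k,\epsilon,\delta)$-accurate} if, for every such $\A$, there is an event $\mathcal G$ with $\Prob(\mathcal G)\ge1-\delta$ and $\E[\Delta\,1_{\mathcal G}]\le\epsilon$. The event may depend on an extra coin toss. For $\delta=0$ this is the guarantee of \cite[Definition~1]{PMD}. Independent sampling needs $\delta>0$, since it can always miss an essential column.

\begin{theorem}\label{thm:rel}
Let $k,t\ge1$, $0<\epsilon\le1$ and $0<\delta<1$.
\begin{enumerate}[(a)]\itemsep0pt
\item There is a $(k,\epsilon,\delta)$-accurate $t$-round sampler of cost at most
\[
\frac k\epsilon+k+k\,L_t\Big(\frac{2k}{\epsilon\delta}\Big).
\]
\item Every $(k,\epsilon,\delta)$-accurate $t$-round sampler has worst-case cost at least $(1-\delta)^2k/\epsilon$, and at least $(1-\delta-o(1))\,kL_t(k)$. Here $o(1)\to0$ as $L_t(k)\to\infty$.
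\item Suppose instead that round $\ell$ makes exactly $c_\ell$ independent draws, where $c_1,\dots,c_t$ depend only on $k,t,\epsilon$. The least total $\sum_\ell c_\ell$ that allows $\Prob(\Delta\le\epsilon)\ge0.9$ for every $\A$ is $\Theta(kL_t(k)+k/\epsilon)$, with absolute constants.
\end{enumerate}
\end{theorem}

The table compares this with earlier guarantees for samplers whose draws within a round are independent. The third row concerns the expected error without truncation to rank $k$.

\begin{center}\small
\begin{tabular}{l|c|c}
Method & Rounds & Draws\\\hline
Ridge leverage scores \cite{CMM} & $1$ & $O(k\log k+k/\epsilon)$\\
Adaptive norm sampling \cite{DV} & $O(k\log k)$ & $O(k^2\log k+k/\epsilon)$\\
Randomly pivoted Cholesky \cite{Epp} & one per draw & $O(k\sqrt{\log k}+k/\epsilon)$\\\hline
Theorem~\ref{thm:rel} & $t$ & $\Theta(kL_t(k)+k/\epsilon)$\\
Theorem~\ref{thm:rel} & $\log^*k$ & $\Theta(k/\epsilon)$
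\end{tabular}
\end{center}

\noindent{\bf Comments.}
\begin{enumerate}[{\bf 1.}]\itemsep0pt
\item \emph{Exact cases.} Theorems~\ref{thm:lower} and~\ref{thm:ridge} agree up to the single term $\kappa_t(x_1)$ in three situations. If $\A$ has $k$ equal nonzero singular values, then for every $t$,
\[
(k-1)\kappa_t(x_1)\le N_t\le k\,\kappa_t(x_1).
\]
For any spectrum, $D_1-\log(1+x_1)\le N_1\le D_1$. For any spectrum, $d-1<\lim_{t\to\infty}N_t\le d$.
\item \emph{The shape of the schedule.} In the flat case the expected batch sizes are at most
\[
ka_1,\quad k(u_0-u_1),\quad k(u_1-u_2),\ \dots
\]
with equality for diagonal $\A$. There, each later round makes as many draws, on average, as the previous round found new columns. The schedule is front-loaded. Equal batches are wasteful: by Lemma~\ref{lem:coupon}, some batch must have size $(1-o(1))kL_t(k)$ when $L_t(k)$ is large, so equal batches need $t$ times that many draws.
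\item \emph{Frobenius error.} Theorem~\ref{thm:upper} gives $\mathrm{cost}+s\,\E\|\A-\C\C^+\A\|_F^2\le D_t+3d$. By Theorem~\ref{thm:lower}(b), this is within a factor $4$ of the minimax value for every spectrum and every $t$.
\item \emph{Computation.} Exact scores take one SVD of the residual per round, as leverage scores do. Overestimates within a factor $\alpha$ preserve all error bounds and multiply the cost bounds by $\alpha$, with the same proofs.
\item \emph{Scope.} The lower bounds use independence within a round. They do not cover rounds that call a dependent selector such as \cite{BMD}, which \cite{PMD} also considers. Some restriction is needed to make rounds meaningful, since one unrestricted round can simulate all $t$.
\end{enumerate}

\subsection{Related Work}

Norm sampling is due to \cite{FKV}, and its adaptive form to \cite{DRVW,DV}. Leverage and ridge leverage scores give relative error in one round \cite{DMM,CMM}. Joint selection achieves $O(k/\epsilon)$ columns \cite{GS,BMD}. The $k/\epsilon$ lower bound in Theorem~\ref{thm:rel} uses the block matrix of \cite{DV,BMD} and is not new.

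Norm sampling with one draw per round is now called randomly pivoted Cholesky, or QR \cite{CETW,Epp}. Its block versions are analyzed in \cite{ETW}, where the bound on the number of rounds grows with $\log(\|\A\|_F^2/\|\A-\A_k\|_F^2)$. We take two ideas from this line of work. The first is that norm sampling subtracts a multiple of $\R^2$ in expectation \cite{CETW}. The second is to follow its progress through the maps $g_b$ \cite{ETW}.

Our one-round step, Lemma~\ref{lem:round}, has logarithmic scores. The same logarithm appears in the comparison of stationary determinantal processes with independent ones by Lyons and Steif \cite{LS}; see also \cite[Conjecture~5.7]{Lyons}. We prove the inequality we need directly. Our contribution is the theory for several rounds and the lower bounds for prescribed spectra. Iterated logarithms also govern other problems with limited rounds \cite{ST,AAAK}, and Lemma~\ref{lem:coupon} is a coupon-collector argument of that kind.

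\section{Proof of Theorem~\ref{thm:upper}}

For $\M\succeq0$ and an index set $S$, define the Schur complement $\M/S$ by
\begin{equation}\label{eq:schur}
\y^T(\M/S)\y=\min\{(\y-\z)^T\M(\y-\z):\ \mathrm{supp}(\z)\subseteq S\}.
\end{equation}
The residual Gram matrix of $S$ is $\K/S$. From \eqref{eq:schur}, $\M/S$ increases with $\M$, decreases with $S$, and vanishes on the rows and columns in $S$. Moreover $(\M/S)/T=\M/(S\cup T)$, and
\[
\M/\{j\}=\M-\M\e_j\e_j^T\M/\M_{jj}.
\]
The last term is read as zero when $\M_{jj}=0$, in which case $\M\e_j=0$.

Call $\psi:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\psi(0)=0$ and $\psi$ is operator monotone, that is, $0\preceq\M\preceq\M'$ implies $\psi(\M)\preceq\psi(\M')$. The functions $g_b$ for $b\ge0$ and $\log(1+x)$ are admissible \cite[Chapter~V]{Bhatia}. So are sums, nonnegative multiples and compositions of admissible functions. In particular every $\phi_r$ is admissible.

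\begin{lemma}\label{lem:short}
If $\psi$ is admissible and $\M\succeq0$, then $\psi(\M/S)\preceq\psi(\M)/S$.
\end{lemma}
\begin{proof}
The matrix $\mathbf Y=\psi(\M/S)$ satisfies $\mathbf Y\preceq\psi(\M)$, and $\mathbf Y\e_j=0$ for $j\in S$. For $\z$ supported on $S$, we therefore have
$\y^T\mathbf Y\y=(\y-\z)^T\mathbf Y(\y-\z)\le(\y-\z)^T\psi(\M)(\y-\z)$. Minimize over $\z$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\psi$ be admissible and $\R\succeq0$. Let $T$ be the set drawn in one round with scores $q_j\ge[\log(\I+\psi(\R))]_{jj}$. Then
\[
\E\,\psi(\R/T)\preceq p(\psi(\R)).
\]
\end{lemma}
\begin{proof}
Put $\M=\psi(\R)$. By Lemma~\ref{lem:short} it suffices to show $\E[\M/T]\preceq g_1(\M)$. Larger scores only enlarge $T$, so we may assume equality in the scores. For $v\in[0,1]$, let $T_v$ be drawn with scores
\[
q_j(v)=[\log(\I+\M)-\log(\I+v\M)]_{jj},
\]
and let $F(v)=\E\,g_v(\M/T_v)$. This is a finite sum of smooth functions of $v$, with $F(0)=\E[\M/T]$ and $F(1)=g_1(\M)$. We show that $F'(v)\succeq0$.

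We have $\partial_vg_v=-g_v^2$ and $q_j'(v)=-[g_v(\M)]_{jj}$. For any function $h$ of sets,
$\partial_{q_j}\E h(T)=\E[h(T\cup\{j\})-h(T)]$.
Write $\M_v=\M/T_v$ and $\G=g_v(\M_v)$. Then
\[
F'(v)=\E\Big[-\G^2+\sum_j[g_v(\M)]_{jj}\,\big(\G-g_v(\M_v/\{j\})\big)\Big].
\]
By Lemma~\ref{lem:short},
\[
\G-g_v(\M_v/\{j\})\succeq\G-\G/\{j\}=\G\e_j\e_j^T\G/\G_{jj}.
\]
Also $[g_v(\M)]_{jj}\ge\G_{jj}$, because $\M_v\preceq\M$. Hence the sum over $j$ is at least $\sum_j\G\e_j\e_j^T\G=\G^2$.
\end{proof}

\begin{lemma}\label{lem:phi}
For $1\le r\le t$ and $x\ge0$, put $z=2^{r-t}x$. Then
\[
p(z)\le\phi_r(x)\le\min\{z,\ L_r(z)+2p(z)\}.
\]
\end{lemma}
\begin{proof}
For $r=1$ we have $\phi_1(x)=\log(1+z)$, and the claim is clear. Assume it for $r$. The function $\Phi(y)=\log(1+y)+p(y)$ is increasing, and $2p(y)\le\Phi(y)\le2y$. So $\phi_{r+1}(x)=\Phi(\phi_r(x))$ lies between $2p(p(z))=p(2z)$ and $2z$.

For the remaining bound, put $y=L_r(z)$ and $w=2p(z)<2$, so that $\phi_r(x)\le y+w$. If $w\le1$, we also use $p(\phi_r(x))\le p(z)=w/2$ and obtain
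\[
\phi_{r+1}(x)\le\log(1+y)+\log(1+w)+\frac w2 .
\]
If $w\ge1$, then $\Phi(y+w)-\log(1+y)$ decreases in $y\ge0$, since its derivative is
\[
\frac1{(1+y+w)^2}-\frac{w}{(1+y)(1+y+w)}\le0 .
\]
In this case
\[
\phi_{r+1}(x)\le\log(1+y)+\log(1+w)+\frac w{1+w}.
\]
In both cases the last term is at most $\frac32\cdot\frac{w}{2+w}$. For $0\le w\le2$ we have
$\log(1+w)\le\frac w{\sqrt{1+w}}\le\frac52\cdot\frac w{2+w}$. Therefore
\[
\phi_{r+1}(x)\le\log(1+y)+\frac{4w}{2+w}=L_{r+1}(z)+2p(2z)\le L_{r+1}(2z)+2p(2z).\qedhere
\]
\end{proof}

We now prove the theorem. By rescaling $\A$, assume $s=1$. Put $\beta_r=2^{r-t}$. We show the following by induction on $r$. If $r$ rounds remain and the current residual is $\R$, then, conditionally on the past,
\begin{equation}\label{eq:ind}
\E\R_t\preceq g_{\beta_r}(\R),\qquad \E[\text{remaining draws}]\le\tr\phi_r(\R).
\end{equation}

For $r=1$, the scores are the diagonal of $\log(\I+\beta_1\R)=\phi_1(\R)$. This gives the second claim. The first is Lemma~\ref{lem:round} with $\psi(x)=\beta_1x$.

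Now suppose that $r+1$ rounds remain. The next set $T$ is drawn with scores $[\log(\I+\phi_r(\R))]_{jj}$. We apply Lemma~\ref{lem:round} to $T$ twice. With $\psi=\phi_r$, the lemma and the induction hypothesis bound the expected number of remaining draws by
\[
\tr\log(\I+\phi_r(\R))+\E\tr\phi_r(\R/T)
\le\tr\log(\I+\phi_r(\R))+\tr p(\phi_r(\R))=\tr\phi_{r+1}(\R).
\]
Next take $\psi(x)=p(\beta_rx)=\beta_rg_{\beta_r}(x)$. The scores are large enough for this $\psi$, because $\psi\le\phi_r$ by Lemma~\ref{lem:phi}. Since $p(\psi)=\beta_rg_{2\beta_r}$, we get
\[
\E\R_t\preceq\E\,g_{\beta_r}(\R/T)\preceq g_{\beta_{r+1}}(\R).
\]
This proves \eqref{eq:ind}. At $r=t$ it gives $\E\R_t\preceq g_1(\K)$, and the cost is at most $\tr\phi_t(\K)\le D_t+2d$ by Lemma~\ref{lem:phi}. \qed

\medskip
The iterated logarithm arises because each round is aimed at the cost of all later rounds. That cost is bounded by the trace of an admissible function $\phi_r$ of the residual. One round spends $\tr\log(\I+\phi_r)$ draws and reduces it to at most $\tr p(\phi_r)$.

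\section{Proof of Theorem~\ref{thm:lower}}

For $\theta\in[0,1)$, let $\gamma_t(\theta)=\kappa_t(\theta/(1-\theta))$, so that $\kappa_t(x)=\gamma_t(p(x))$. In terms of the $u_\ell$,
\begin{equation}\label{eq:gamma}
\gamma_t(\theta)=\min\Big\{\sum_{\ell=1}^tu_{\ell-1}\log\frac{u_{\ell-1}}{u_\ell}\ :\ 1=u_0\ge u_1\ge\dots\ge u_t=1-\theta\Big\}.
\end{equation}

\begin{lemma}\label{lem:scalar}
\begin{enumerate}[(i)]\itemsep0pt
\item The function $\gamma_t$ is convex and increasing. Its subgradients on $(0,1)$ are at least $1$.
\item The minimum in \eqref{eq:kappa} is attained when $a_\ell=\log(1+a_{\ell+1})$ for all $\ell<t$. In that case $u_\ell a_{\ell+1}=u_{\ell-1}-u_\ell$ and $\kappa_t(x)=a_1+1-u_{t-1}$.
\item The bounds \eqref{eq:sandwich} hold.
\item $\kappa_t(x)\le\gamma_t(\theta)+x(1-\theta)$ for all $x\ge0$ and $\theta\in[0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $u\log(u/v)$ is jointly convex and is at least $u-v$. Hence $\gamma_t$ is convex and $\gamma_t(\theta)\ge\theta$. Since $\gamma_t(0)=0$, the claims follow.

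(ii) The recursion and the constraint $\sum_\ell a_\ell=\log(1+x)$ have a unique nonnegative solution, because the sum increases continuously with $a_t$. The derivative of the convex objective in \eqref{eq:gamma} with respect to $u_\ell$ is $a_{\ell+1}+1-e^{a_\ell}$, which vanishes at this solution. Moreover $u_\ell a_{\ell+1}=u_\ell(e^{a_\ell}-1)=u_{\ell-1}-u_\ell$, so the objective telescopes.

(iii) In (ii) we have $a_1=L_{t-1}(a_t)\le L_t(x)$ and $1-u_{t-1}\le p(x)$. This gives the upper bound. The bound $\kappa_t\ge p$ was shown in (i).

For the other lower bound, let $C_t(\tau)=\kappa_t(e^\tau-1)$. Adding $a\ge0$ to the last entry of a schedule raises its cost by at most $a$, so
\begin{equation}\label{eq:lip}
C_t(\tau+a)\le C_t(\tau)+a .
\end{equation}
Let $t\ge2$, let $a$ be the first entry of an optimal schedule for $C_t(\tau)$, and put $v=C_{t-1}(\tau)$. Then
\begin{align*}
C_t(\tau)=a+e^{-a}C_{t-1}(\tau-a)&\ge a+e^{-a}(v-a)\\
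&\ge a+e^{-a}(1+v)-1\ \ge\ \log(1+v).
\end{align*}
We used \eqref{eq:lip}, then $e^{-a}(1+a)\le1$, then $y-1\ge\log y$. Since $\kappa_1=L_1$, induction gives $\kappa_t\ge L_t$.

(iv) For $\theta\ge p(x)$, use monotonicity. Otherwise apply \eqref{eq:lip} with $a=\log((1+x)(1-\theta))$, which is at most $x(1-\theta)$.
\end{proof}

\begin{lemma}\label{lem:marg}
A $t$-round sampler with $\theta_j=\Prob(j\in S)$ has cost at least $\sum_j\gamma_t(\theta_j)$.
\end{lemma}
\begin{proof}
Fix $j$. Let $u_\ell>0$ be the probability that $j$ is missing after round $\ell$, and let $q$ be its score in that round. Write $\E'$ for expectation conditional on $j$ being missing before round $\ell$. By Jensen's inequality,
\[
u_\ell=u_{\ell-1}\E'e^{-q}\ge u_{\ell-1}e^{-\E'q}.
\]
Thus $\E q\ge u_{\ell-1}\E'q\ge u_{\ell-1}\log(u_{\ell-1}/u_\ell)$. Sum over $\ell$ and $j$, and use \eqref{eq:gamma}.
\end{proof}

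\noindent{\bf Part (b).} For the diagonal matrix, $\E\R=\diag(\lambda_j(1-\theta_j))$. The first claim follows from Lemma~\ref{lem:marg} and Lemma~\ref{lem:scalar}(iv). For the second, $\lambda_1(1-\theta_1)\le\mu$ means $\theta_1\ge p(x_1)$.

\medskip
\noindent{\bf Part (a).} We use the top singular value to tie the other columns together. A single test vector will then force all of them to be sampled at the right rate on average.

Let $\rho$ be the number of positive $\lambda_i$. We may assume $\rho\ge2$. For $j\in J=\{2,\dots,\rho\}$, let $\zeta_j\ge1$ be a subgradient of $\gamma_t$ at $p(x_j)$, and put
\[
\nu_j=\frac1{\lambda_j}-\frac1{\lambda_1},\qquad
w_j=\frac{\mu^2(1+x_j)^2}{\lambda_j},\qquad y_j=\sqrt{\zeta_j/w_j}.
\]
With $\D=\diag(\nu_j)$, define the following matrix, indexed by $J$:
\[
\HH=\frac1{\lambda_1}\I+\D-\frac{\D\y\y^T\D}{\y^T\D\y}.
\]
The last term is omitted if $\D=0$. For every vector $\vv$,
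\begin{equation}\label{eq:H}
\vv^T\HH\vv=\frac{\|\vv\|^2}{\lambda_1}+\min_{\alpha\in\mathbb R}(\vv-\alpha\y)^T\D(\vv-\alpha\y).
\end{equation}
In particular $\HH\succeq\I/\lambda_1$. Also, $\HH$ is $\diag(1/\lambda_j)_{j\in J}$ minus a positive semidefinite matrix of rank at most one. By interlacing, its $i$th smallest eigenvalue is at least $1/\lambda_i$ for $2\le i\le\rho-1$. So the $i$th largest eigenvalue of $\HH^{-1}$ is at most $\lambda_i$ for every $i\le\rho-1$.

Pad $\HH^{-1}$ with zeros to order $n$, and raise its eigenvalues to $\lambda_1,\dots,\lambda_n$ while keeping its eigenvectors. Call the result $\K$, and let $\A=\K^{1/2}$. Pad $\y$ with zeros as well. Since $\K$ dominates the padded $\HH^{-1}$,
\[
\y^T\R\y\ge\y^T\big(\HH^{-1}/(S\cap J)\big)\y .
\]

Define $v_j=\mu(1+x_j)y_j$ for $j\in J\setminus S$, and $v_j=0$ for $j\in J\cap S$. For $\z$ supported on $S\cap J$,
\[
(\y-\z)^T\HH^{-1}(\y-\z)\ge2\vv^T(\y-\z)-\vv^T\HH\vv=2\vv^T\y-\vv^T\HH\vv .
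\]
Take $\alpha=\mu$ in \eqref{eq:H}. From $1/\mu=s+1/\lambda_1$ we get $1+\mu\nu_j=\mu(1+x_j)/\lambda_j$. Therefore
\[
\y^T\R\y\ge\sum_{j\in J}\Big(2(1+\mu\nu_j)v_jy_j-\frac{v_j^2}{\lambda_j}-\mu^2\nu_jy_j^2\Big)
=\sum_{j\in J}y_j^2\big(w_j1_{j\notin S}-\mu^2\nu_j\big).
\]
Now $w_j(1-p(x_j))-\mu^2\nu_j=\mu^2(s+1/\lambda_1)=\mu$. Taking expectations gives
\[
\y^T(\E\R)\y\ge\mu\|\y\|^2+\sum_{j\in J}\zeta_j\big(p(x_j)-\theta_j\big).
\]
If $\|\E\R\|_2\le\mu$, it follows that $\sum_{j\in J}\zeta_j(\theta_j-p(x_j))\ge0$. By Lemma~\ref{lem:marg} and convexity,
\[
\mathrm{cost}\ge\sum_{j\in J}\gamma_t(\theta_j)\ge\sum_{j\in J}\Big(\kappa_t(x_j)+\zeta_j\big(\theta_j-p(x_j)\big)\Big)\ge\sum_{j\ge2}\kappa_t(x_j).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:ridge}}

Let $\beta=b_{\ell-1}-b_\ell$ and $\psi=\beta g_{b_\ell}$. Then $f_\ell=\log(1+\psi)$ and $p(\psi)=\beta g_{b_{\ell-1}}$. Lemma~\ref{lem:round} gives
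\[
\E[g_{b_\ell}(\R_\ell)\mid\text{earlier rounds}]\preceq g_{b_{\ell-1}}(\R_{\ell-1}).
\]
This also holds if $\beta=0$, when nothing is drawn. Hence
\begin{equation}\label{eq:super}
\E\,g_{b_\ell}(\R_\ell)\preceq g_s(\K)\qquad(0\le\ell\le t).
\end{equation}

To bound the batch size, factor $f_\ell=g_{b_{\ell-1}}h_\ell$, where
\[
h_\ell(\lambda)=\int_{b_\ell}^{b_{\ell-1}}\frac{1+b_{\ell-1}\lambda}{1+v\lambda}\,dv
=\int_{b_\ell}^{b_{\ell-1}}\big(1+(b_{\ell-1}-v)g_v(\lambda)\big)\,dv .
\]
The second form shows that $h_\ell$ is nonnegative and operator monotone. So $0\preceq h_\ell(\R_{\ell-1})\preceq h_\ell(\K)$. By \eqref{eq:super}, the expected number of draws in round $\ell$ is
\[
\E\tr f_\ell(\R_{\ell-1})\le\E\tr\big[g_{b_{\ell-1}}(\R_{\ell-1})\,h_\ell(\K)\big]\le\tr\big[g_s(\K)h_\ell(\K)\big].
\]
Since $g_sh_\ell=m_\ell$, this is \eqref{eq:batch}.

We record two properties of $m_\ell$. The first holds because $h_\ell$ is increasing, and the second follows from $\log y\le y-1$:
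\begin{equation}\label{eq:mprop}
\frac{m_\ell(\lambda)}{p(s\lambda)}\ \text{is nondecreasing in }\lambda>0,\qquad
m_\ell(\lambda)\le(b_{\ell-1}-b_\ell)\lambda .
\end{equation}
For the particular schedule in the theorem, $b_t=0$ and $\sum_\ell m_\ell(\lambda_1)=\kappa_t(x_1)$. The two parts of \eqref{eq:mprop} then give the two terms of the minimum. \qed

\section{Proof of Theorem~\ref{thm:rel}}

\noindent{\bf Part (a).} Let $\mathcal T=\|\A-\A_k\|_F^2$, $s=k/(\epsilon\mathcal T)$ and $z=2k/(\epsilon\delta)$. Then $d\le k+s\mathcal T\le2k/\epsilon$. Apply Theorem~\ref{thm:ridge} with $b_\ell=su_\ell$, where $(a_\ell,u_\ell)$ is the one-column schedule for $z$.

By \eqref{eq:mprop}, $m_\ell$ is nondecreasing, so it is at most its limit at infinity, which is $u_{\ell-1}a_\ell$. Use this bound for the top $k$ eigenvalues, and the second part of \eqref{eq:mprop} for the others. The expected number of draws in round $\ell$ is then at most
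\begin{equation}\label{eq:relbatch}
k\,u_{\ell-1}a_\ell+\frac k\epsilon\,(u_{\ell-1}-u_\ell).
\end{equation}
The total is at most $k\kappa_t(z)+k/\epsilon\le kL_t(z)+k+k/\epsilon$.

Let $\R=\R_t$ and $b=b_t=s/(1+z)$. Let $\mathcal G$ be the event that an extra coin, with success probability $1/(1+b\|\R\|_2)$, succeeds. By \eqref{eq:super},
\[
\Prob(\mathcal G^c)=\E\,p(b\|\R\|_2)\le b\,\E\tr g_b(\R)\le\frac bs\,d\le\delta,
\]
and
\[
\E[\R\,1_{\mathcal G}]=\E\frac{\R}{1+b\|\R\|_2}\preceq\E\,g_b(\R)\preceq\frac1s\,\I .
\]
Let $\V_k$ hold the top $k$ right singular vectors of $\A$. The matrix $\C\C^+\A_k$ has rank at most $k$ and lies in the span of $\C$. The matrices $\A-\A_k$ and $(\I-\C\C^+)\A_k$ have orthogonal row spaces. Hence
\[
\|\A-(\C\C^+\A)_k\|_F^2\le\|\A-\C\C^+\A_k\|_F^2=\mathcal T+\tr(\V_k^T\R\V_k).
\]
It follows that $\E[\Delta1_{\mathcal G}]\le k/(s\mathcal T)=\epsilon$.

\medskip
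The lower bounds need one more lemma.

\begin{lemma}\label{lem:coupon}
For each $\eta\in(0,1)$ there is $\beta_0$ such that the following holds whenever $\beta=L_t(k)\ge\beta_0$. Suppose that in each of $t$ rounds a procedure adaptively chooses a distribution and an integer $c\le(1-\eta)k\beta$, and then makes $c$ independent draws. Then it collects all of $k$ given columns with probability at most $4/\beta$.
\end{lemma}
\begin{proof}
Let $y_0=\beta$ and $y_\ell=e^{y_{\ell-1}}-1$, so that $y_t=k$. Put $n_\ell=k\beta/y_\ell$. This sequence decreases from $n_0=k$ to $n_t=\beta$.

Suppose that $n'\ge n_{\ell-1}$ of the given columns are missing before round $\ell$, and that they have probabilities $\pi_j$ in that round. Let $Z$ be the number still missing afterwards. Write $y=y_{\ell-1}$. If $\beta_0$ is large, then by convexity,
\begin{align*}
\E Z=\sum_j(1-\pi_j)^c&\ge n'(1-1/n')^c\ge n_{\ell-1}e^{-c/(n_{\ell-1}-1)}\\
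&\ge n_{\ell-1}e^{-(1-\eta/2)y}\ge\frac{2n_{\ell-1}y}{e^y-1}=2n_\ell .
\end{align*}
The last line also shows that $n_\ell\le n_{\ell-1}/2$. The indicators counted by $Z$ are pairwise negatively correlated, since $1-\pi_i-\pi_j\le(1-\pi_i)(1-\pi_j)$. So $\mathrm{Var}\,Z\le\E Z$, and Chebyshev's inequality gives $\Prob(Z<n_\ell)\le4/\E Z\le2/n_\ell$. Summing over rounds, at least $n_t$ columns are missing at the end, except with probability $\sum_\ell2/n_\ell\le4/\beta$.
\end{proof}

\noindent{\bf Part (b).} Take $\A=\diag(1,\dots,1,\xi)$ of order $k+1$, with $0<\xi<1$. Missing one of the first $k$ columns makes $\Delta\ge\xi^{-2}-1$. So an accurate sampler collects all of them with probability at least $1-\delta-\epsilon/(\xi^{-2}-1)$.

Reveal each Poisson batch size before its draws, and halt the sampler if a batch would exceed $(1-\eta)k\beta$. Lemma~\ref{lem:coupon} applies to the halted sampler. Thus the probability of collecting all $k$ columns with at most $(1-\eta)k\beta$ draws is at most $4/\beta$. Letting $\xi\to0$, the worst-case cost is at least $(1-\eta)(1-\delta-4/\beta)k\beta$. Since $\eta$ is arbitrary, this proves the second bound.

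For the first bound, let $\K$ be block diagonal with $k$ blocks $\I_r+r\mathbf 1\mathbf 1^T$ of order $r\ge2$. Then $\mathcal T=k(r-1)$. Choosing $n_i$ columns from block $i$ leaves residual trace $(r-n_i)\big(1+\frac1{n_i+1/r}\big)$ in that block. By convexity, with $c=|S|=\sum_in_i$, we have $\tr\R-\mathcal T\ge\frac{rk^2}{c+k/r}-c$. Hence
\begin{equation}\label{eq:block}
\Delta\ge\frac k{c+k/r}-\frac c{k(r-1)} .
\end{equation}
If the worst-case cost is $N<\infty$, the Cauchy--Schwarz inequality gives
\[
\epsilon\ge\E[\Delta1_{\mathcal G}]\ge\frac{(1-\delta)^2k}{N+k/r}-\frac N{k(r-1)} .
\]
Let $r\to\infty$.

\medskip
\noindent{\bf Part (c).} Letting $r\to\infty$ in \eqref{eq:block} shows that $\sum_\ell c_\ell\ge k/\epsilon$. Lemma~\ref{lem:coupon} with $\eta=1/2$, applied to the diagonal matrix above with small $\xi$, shows that $\max_\ell c_\ell>kL_t(k)/2$ once $L_t(k)$ exceeds an absolute constant. Together these give the lower bound.

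For the upper bound, use part (a) with parameters $\epsilon/40$ and $\delta=1/40$, so that $z=3200k/\epsilon$. By Markov's inequality, $\Prob(\Delta>\epsilon)\le1/20$. Use only $t'$ rounds, where $t'\le t$ is the largest integer with $L_{t'}(z)\ge2$. Such an integer exists because $L_1(z)\ge2$, and it satisfies $L_{t'}(z)\le L_t(z)+e^2$. Subadditivity of $L_{t-1}$ gives $L_t(z)\le L_t(k)+\log(1+3200/\epsilon)$.

By Lemma~\ref{lem:scalar}, $a_\ell\ge a_1\ge L_{t'}(z)-1\ge1$. Hence $u_\ell\le e^{-\ell}$, and $u_{\ell-1}a_\ell\le u_{\ell-2}$ for $\ell\ge2$. By \eqref{eq:relbatch}, the expected size of batch $\ell$ is at most $e^{-\ell}B$, where $B=O(kL_t(k)+k/\epsilon)$ depends only on $k,t,\epsilon$.

Set $c_\ell=\lfloor40e^{-\ell/2}B\rfloor$, so that $\sum_\ell c_\ell=O(B)$. By Markov's inequality, the probability that some Poisson batch exceeds its $c_\ell$ is at most $\sum_{\ell\ge1}e^{-\ell/2}/40<1/20$. Outside that event, we can simulate the Poisson sampler by making $c_\ell$ draws in round $\ell$ and using only as many of them as it requests. The unused columns can only decrease $\Delta$. \qed

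\section{Examples}

The synthetic experiments of \cite{PMD} compare power-law and exponential decay. We evaluate our bounds on both kinds of spectra. Let $n\to\infty$ first and then $s\to\infty$, with the decay rate $\alpha$ fixed.

\medskip
\noindent{\bf Power law: $\lambda_i=i^{-\alpha}$ with $\alpha>1$.} Comparing sums with integrals and integrating by parts gives
\[
d\sim s^{1/\alpha}\int_0^\infty\frac{dy}{1+y^\alpha},\qquad
D_1\sim s^{1/\alpha}\int_0^\infty\log(1+y^{-\alpha})\,dy\sim\alpha d .
\]
The term $\kappa_1(x_1)=O(\log d)$ is negligible. By Comment~1, unlimited adaptivity saves asymptotically a factor of exactly $\alpha$.

\medskip
\noindent{\bf Exponential: $\lambda_i=e^{-\alpha i}$ with $\alpha>0$.} With $r=\alpha^{-1}\log s$, we have $d=r+O(1)$ and $L_1(x_i)=\alpha(r-i)_++O(e^{-\alpha|r-i|})$. Hence $D_1\sim\alpha d^2/2$, and $D_t\sim d\,L_{t-1}(d)$ for each fixed $t\ge2$. Both $d$ and $\kappa_t(x_1)$ are $o(D_t)$, so Corollary~\ref{cor:main} gives $N_t\sim D_t$.

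\medskip
The asymptotic values of $N_t$ are as follows.
\begin{center}\small
\begin{tabular}{l|c|c|c|c}
Spectrum & $t=1$ & $t=2$ & $t=3$ & unlimited $t$\\\hline
$i^{-\alpha}$ & $\alpha d$ & $\Theta(d)$ & $\Theta(d)$ & $d$\\
$e^{-\alpha i}$ & $\alpha d^2/2$ & $d\log d$ & $d\log\log d$ & $d$
\end{tabular}
\end{center}
Under a power law, one round is already optimal up to a constant. Under exponential decay, every additional round improves the order of growth. This agrees with the trend observed in \cite{PMD}.

\section{Conclusion}

For every spectrum, $t$ rounds of independent sampling need $\Theta(d+D_t)$ draws in the worst case to match the error of a determinantal sample of expected size $d$. Explicit scores computed from the residual attain this bound. For relative error, the number of draws is $\Theta(kL_t(k)+k/\epsilon)$.

We have not determined the exact constant for all spectra and all $t$. Theorem~\ref{thm:lower} suggests the upper bound $N_t\le\sum_i\kappa_t(x_i)$. We proved it for flat spectra, for $t=1$ and in the limit $t\to\infty$, but in general only with an additional $2d$. It would also be useful to approximate the scores in input-sparsity time, and to know whether plain rank-$k$ leverage scores of the residual, as used in \cite{PMD}, attain the same tradeoff under a suitable schedule.

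\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{PMD} S. Paul, M. Magdon-Ismail and P. Drineas. Column selection via adaptive sampling. In \emph{NIPS}, 2015. arXiv:1510.04149.
\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM}, 51, 2004.
\bibitem{DMM} P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{CMM} M. B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.
\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012.
\bibitem{BMD} C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
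\bibitem{DV} A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In \emph{RANDOM}, 2006.
\bibitem{DKM} M. Derezi\'nski, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}, 2020.
\bibitem{FSS} M. Fanuel, J. Schreurs and J. A. K. Suykens. Diversity sampling is an implicit regularization for kernel methods. arXiv:2002.08616, 2020.
\bibitem{Epp} E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.
\bibitem{ETW} E. N. Epperly, J. A. Tropp and R. J. Webber. Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky. arXiv:2410.03969, 2024.
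\bibitem{LS} R. Lyons and J. E. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.}, 120, 2003.
\bibitem{Lyons} R. Lyons. Determinantal probability: basic properties and conjectures. In \emph{Proc. ICM}, 2014. arXiv:1406.2707.
\bibitem{ST} M. Sa\u{g}lam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In \emph{FOCS}, 2013.
\bibitem{AAAK} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\end{document}
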